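# False Positives of Optimal Regularized Dual Averaging: Sharp Bounds and a Minimax Optimal Output Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal regularized dual averaging (ORDA) method of Chen, Lin and Peña ends each iteration with a proximal mapping, which is meant to make its output sparse. This paper asks how sparse that output is. We consider unconstrained $\ell_1$-regularized problems in the Euclidean setting. A false positive is a nonzero output coordinate that is zero at the optimum with margin at least $\delta$ in the optimality condition. Let $\sigma^2$ be the gradient variance, and let $L$ and $M$ be the constants of the smooth and non-smooth parts of the loss.

For strongly convex loss, $\sigma,M>0$, small $\delta$ and large $N$, the worst-case expected number of false positives after $N$ iterations is $\Theta((\sigma^2+M^2\ln N)/\delta^2)$. Thus the logarithm that ORDA removes from the convergence rate reappears in the sparsity. One additional proximal mapping, which needs no new sample, keeps the error bound $\epsilon_N$ of ORDA up to a constant and reduces the count to $O((M^2+L\epsilon_N+\sigma^2/N)/\delta^2)$. For $\sigma>0$, large $N$ and small $\delta$, no method with a finite dimension-free error bound can improve this order. The last statement holds for convex loss, and for strongly convex loss with condition number at least 80.

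## 1 Introduction

Many sparse learning problems take the form
$$\min_{x\in\mathbb R^d}\ \phi(x):=f(x)+h(x),\qquad h(x)=\lambda\|x\|_1,$$
where the convex loss $f$ may be non-smooth and is accessed through stochastic subgradients. Methods with optimal convergence rates usually return an average of their iterates, and a single iterate can make a coordinate of the average nonzero. ORDA [2] attains the optimal stochastic rates while returning the result of a proximal mapping. Its theorems control the objective value, and its sparsity is supported by experiments.

We ask how many coordinates ORDA wrongly leaves nonzero, and whether any accurate method can do better. Our contributions are as follows. All bounds are independent of the dimension and of the size of the optimal support.

1. For convex and strongly convex loss, the output of ORDA has $O((\sigma^2+M^2\ln N)/\delta^2)$ false positives in expectation, up to terms that vanish as $N$ grows. On average over late iterations, the logarithm disappears (Theorem 1).
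2. For strongly convex loss and small $\delta$, both terms are attained. The logarithmic term occurs even with exact subgradients (Theorem 2).
3. A different output step, available at every iteration, removes the logarithm and makes the contribution of the noise tend to zero (Theorem 3).
4. Under the conditions stated in the abstract, the resulting count is minimax optimal. The lower bound holds with Gaussian noise, full access to the sampled losses, and an arbitrarily weak accuracy requirement (Theorem 4).

In particular, when $M$ is large compared with $\delta$, neither more data nor a lower accuracy brings the worst-case count below order $M^2/\delta^2$.

## 2 Preliminary and Notations

Throughout, $\|\cdot\|$ is the Euclidean norm and $C$ denotes universal constants. For a random vector $U$, we write $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$. Following [2], we assume that for all $x,y$ and $g\in\partial f(x)$,
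$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle g,y-x\rangle\le\omega(\|y-x\|),\qquad \omega(s):=\frac L2s^2+Ms,\tag{1}$$
where $L>0$, $0\le\mu\le L$ and $M\ge0$. The oracle uses independent samples $\xi$ and satisfies
$$\mathbb EG(x,\xi)=f'(x)\in\partial f(x),\qquad \mathbb E\|G(x,\xi)-f'(x)\|^2\le\sigma^2.$$
An instance includes a starting point $x_0$ within distance $R$ of a minimizer $x^*$. Let $\bar\sigma^2=\sigma^2+M^2$.

**False positives.** Fix any $g^*\in\partial f(x^*)$ with $-g^*\in\partial h(x^*)$. For $0<\delta\le\lambda$, define
$$I_\delta=\{j:|g^*_j|\le\lambda-\delta\},\qquad S_\delta(x)=\#\{j\in I_\delta:x_j\ne0\}.$$
Every $j\in I_\delta$ has $x_j^*=0$. Under strict complementarity with margin $\delta$, the set $I_\delta$ contains all zero coordinates of $x^*$. Our upper bounds do not assume this, while all instances in our lower bounds satisfy it.

Two of our results also cover matrices, with the Frobenius norm and with $h$ equal to $\lambda$ times the nuclear norm. There we set $S_\delta(x)=(\operatorname{rank}x-r_\delta)_+$, where $r_\delta$ counts the singular values of $g^*$ above $\lambda-\delta$. In both cases,
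$$\delta^2S_\delta(x)\le\|v+g^*\|^2\qquad\text{for all }v\in\partial h(x).\tag{2}$$
For vectors, this holds because $|v_j|=\lambda$ whenever $x_j\neq0$. For matrices, the largest $\operatorname{rank}x$ singular values of $v$ equal $\lambda$, and we apply Mirsky's inequality $\sum_i(s_i(v)-s_i(-g^*))^2\le\|v+g^*\|^2$ for the ordered singular values $s_i$.

We split the objective gap as $\phi(x)-\phi(x^*)=D(x)+H(x)$, where
$$D(x)=f(x)-f(x^*)-\langle g^*,x-x^*\rangle,\qquad H(x)=h(x)-h(x^*)+\langle g^*,x-x^*\rangle.$$
Both functions are convex and nonnegative. For the $\ell_1$-norm, $H(x)\ge\delta\sum_{j\in I_\delta}|x_j|$.

**The algorithm.** We use ORDA with the Euclidean distance and $\Gamma=L$. When $\mu>0$, set $c=0$. When $\mu=0$, assume $\bar\sigma,R>0$ and set $c=\bar\sigma/R$. Define
$$\theta_t=\frac2{t+2},\quad a_t=\frac{t+1}2,\quad A_t=\sum_{i<t}a_i=\frac{t(t+1)}4,\quad \gamma_t=L+c(t+1)^{3/2},$$
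$$\beta_t=\frac\mu{\theta_t^2}+\gamma_t,\qquad m_t=\mu A_t+\gamma_t,\qquad \alpha_t=\theta_t\frac{(1-\theta_t)\mu+\theta_t^2\gamma_t}{(1-\theta_t^2)\mu+\theta_t^2\gamma_t}\in\Big[\frac{\theta_t}2,\theta_t\Big].$$
Starting from $z_0=x_0$, iteration $t=0,1,\dots$ computes:

1. $y_t=(1-\alpha_t)x_t+\alpha_tz_t$ and $G_t=G(y_t,\xi_t)$.
2. $z_{t+1}=\arg\min_x\big\{\sum_{i\le t}a_i\big(\langle G_i,x\rangle+h(x)+\frac\mu2\|x-y_i\|^2\big)+\frac{\gamma_{t+1}}2\|x-x_0\|^2\big\}$.
3. $x_{t+1}=\arg\min_x\big\{\langle G_t,x\rangle+h(x)+\frac{\beta_t}2\|x-y_t\|^2\big\}$.

The output after $N$ oracle calls is $x_N$. We write $\Delta_t=G_t-f'(y_t)$ and
$$\epsilon_N=\frac{2LR^2}{N^2}+\begin{cases}8\bar\sigma^2/(\mu N),&\mu>0,\\ 7\bar\sigma R/\sqrt N,&\mu=0,\end{cases}\qquad B_N^2=M^2+L\epsilon_N.$$
Up to constants, $\epsilon_N$ is the error bound of [2]. Note that $N^2\epsilon_N$ is nondecreasing.

## 3 Sparsity Bounds for ORDA

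**Theorem 1.** *Let $N\ge2$ and $n=\lfloor N/2\rfloor$.*

*(i) For the $\ell_1$-norm, the output of ORDA satisfies*
$$\mathbb ES_\delta(x_N)\le\frac C{\delta^2}\Big(\sigma^2+B_N^2\ln N+\frac{\mu LR^2}N\Big).$$

*(ii) For the $\ell_1$-norm or the nuclear norm, if $\beta_n\ge2L$, then*
$$\frac1{N-n}\sum_{t=n+1}^N\mathbb ES_\delta(x_t)\le\frac C{\delta^2}\Big(\sigma^2+B_N^2+\frac{\mu LR^2}N\Big).$$

We begin with a consequence of Eq.(1).

**Proposition 1.** *For all $x,u$ and $g\in\partial f(x)$,*
$$\|g-g^*\|\le M+\sqrt{2LD(x)},\qquad D(x+u)\le2D(x)+2\omega(\|u\|).$$

*Proof of Proposition 1.* By Eq.(1), $0\le D(x-u)\le D(x)-\langle g-g^*,u\rangle+\omega(\|u\|)$. Hence
$$\langle g-g^*,u\rangle\le D(x)+\omega(\|u\|).$$
Taking $u$ in the direction of $g-g^*$ with length $(\|g-g^*\|-M)_+/L$ gives the first claim. Substituting the same inequality into $D(x+u)\le D(x)+\langle g-g^*,u\rangle+\omega(\|u\|)$ gives the second. □

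We also need two lemmas. The first is the convergence argument of [2], with two additional nonnegative terms retained.

**Lemma 1.** *With $d_t=\|x_{t+1}-y_t\|$, for every $N\ge1$,*
$$\mathbb E\Big[\phi(x_N)-\phi(x^*)+\frac{m_N}{2A_N}\|z_N-x^*\|^2+\frac1{4A_N}\sum_{t<N}A_{t+1}(\beta_t-L)d_t^2\Big]\le\epsilon_N.$$

*Proof.* Define $\ell_t(x)=f(y_t)+\langle G_t,x-y_t\rangle+h(x)$ and
$$\psi_t(x)=\sum_{i<t}a_i\Big(\ell_i(x)+\frac\mu2\|x-y_i\|^2\Big)+\frac{\gamma_t}2\|x-x_0\|^2.$$
The function $\psi_t$ is $m_t$-strongly convex and is minimized at $z_t$. Let $\hat x=(1-\theta_t)x_t+\theta_tz_{t+1}$. By the choice of $\alpha_t$,
$$\hat x-y_t=\theta_t(z_{t+1}-\hat z),\qquad \hat z=\frac{\theta_t\mu\, y_t+((1-\theta_t)\mu+\theta_t^2\gamma_t)z_t}{\mu+\theta_t^2\gamma_t}.$$
Convexity of $\|\cdot\|^2$, together with $A_{t+1}\theta_t=a_t$, $A_{t+1}\theta_t^2\le1$ and $\gamma_{t+1}\ge\gamma_t$, gives
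$$\begin{aligned}\frac{A_{t+1}\beta_t}2\|\hat x-y_t\|^2&\le\frac{a_t\mu}2\|z_{t+1}-y_t\|^2+\frac{m_t}2\|z_{t+1}-z_t\|^2\\&\le\psi_{t+1}(z_{t+1})-\psi_t(z_t)-a_t\ell_t(z_{t+1}).\end{aligned}\tag{3}$$
By Eq.(1), $\phi(x_{t+1})\le\ell_t(x_{t+1})+\frac L2d_t^2+(M+\|\Delta_t\|)d_t$. Young's inequality and the minimality of $x_{t+1}$ then give
$$\phi(x_{t+1})+\frac{\beta_t-L}4d_t^2\le\ell_t(\hat x)+\frac{\beta_t}2\|\hat x-y_t\|^2+\frac{(M+\|\Delta_t\|)^2}{\beta_t-L}.\tag{4}$$
By convexity,
$$A_{t+1}\ell_t(\hat x)\le A_t\phi(x_t)+A_t\langle\Delta_t,x_t-y_t\rangle+a_t\ell_t(z_{t+1}),$$
and the inner product has mean zero. We multiply Eq.(4) by $A_{t+1}$, use Eq.(3), and sum over $t<N$. We have $\psi_0(z_0)=0$ and
$$\mathbb E\Big[\psi_N(z_N)+\frac{m_N}2\|z_N-x^*\|^2\Big]\le\mathbb E\psi_N(x^*)\le A_N\phi(x^*)+\frac{\gamma_NR^2}2.$$
The expectation in the lemma is therefore at most
$$\frac{\gamma_NR^2}{2A_N}+\frac{2\bar\sigma^2}{A_N}\sum_{t<N}\frac{A_{t+1}}{\beta_t-L}.$$
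The sum is at most $N/\mu$ when $\mu>0$, and at most $(N+1)\sqrt N/(2c)$ when $\mu=0$. In each case the total is at most $\epsilon_N$. □

**Lemma 2.** *Let $b_t=M+\sqrt{2LD(y_t)}$. Then $\|f'(y_t)-g^*\|\le b_t$ and $\mu\|y_t-x^*\|\le b_t$. For $0\le t<N$,*
$$\|b_t\|_{L^2}\le\frac{CN}{t+1}B_N,\qquad\text{and hence}\qquad\sum_{t<N}a_t\|b_t\|_{L^2}\le CA_NB_N.$$

*Proof.* The first two claims follow from Proposition 1, Eq.(1) and $\mu\le L$. For the remaining ones we use $2L\omega(s)\le(Ls+M)^2$.

For $t=0$, we have $D(y_0)\le\omega(R)$, so $b_0\le2M+LR\le CNB_N$.

For $t\ge1$, write $y_t=[(1-\alpha_t)x_t+\alpha_tx^*]+\alpha_t(z_t-x^*)$. Proposition 1 and convexity give
$$D(y_t)\le2D(x_t)+2\omega(\theta_t\|z_t-x^*\|).$$
Since $L\theta_t^2\le m_t/A_t$, Lemma 1 yields $\mathbb Eb_t^2\le C(M^2+L\epsilon_t)$. Finally, $\epsilon_t\le(N/t)^2\epsilon_N$. □

*Proof of Theorem 1.* The parameter choices give $\beta_N\le4\beta_n$, $\epsilon_n\le9\epsilon_N$, $A_n\ge N^2/36$ and
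$$\frac{\beta_N\epsilon_N}N\le C\Big(\sigma^2+B_N^2+\frac{\mu LR^2}N\Big).\tag{5}$$
For Eq.(5), use $\mu N\epsilon_N=2\mu LR^2/N+8\bar\sigma^2$ when $\mu>0$, and $c\sqrt N\epsilon_N\le L\epsilon_N+7\bar\sigma^2$ when $\mu=0$.

To prove (i), we show that every $j\in I_\delta$ with $x_{N,j}\ne0$ satisfies one of three conditions:

- **(a)** $z_{t,j}\ne0$ for some $n\le t<N$.
- **(b)** $|x_{n,j}|\ge\delta(N-n)/(2\beta_N)$.
- **(c)** $\big|\sum_{t=s}^{N-1}\frac{\beta_N}{\beta_t}(G_t-g^*)_j\big|\ge\delta(N-s)/2$ for some $n\le s<N$.

Suppose that (a) fails and, by symmetry, that $x_{N,j}>0$. Let $s$ be the last index in $[n,N-1]$ with $x_{s,j}\le0$, or $s=n$ if there is none. For $s\le t<N$ we have $x_{t+1,j}>0$, so Step 3 gives
$$x_{t+1,j}=(1-\alpha_t)x_{t,j}-\frac{G_{t,j}+\lambda}{\beta_t}\le(x_{t,j})_+-\frac{(G_t-g^*)_j+\delta}{\beta_t}.$$
Summing over $t$, we obtain
$$\delta(N-s)<\beta_N(x_{s,j})_++\Big|\sum_{t=s}^{N-1}\frac{\beta_N}{\beta_t}(G_t-g^*)_j\Big|.$$
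The first term on the right vanishes unless $s=n$. Thus (b) or (c) holds.

Firstly, we count the coordinates satisfying (a). By Step 2, $z_{t,j}\neq0$ exactly when
$$\Big|\sum_{i<t}a_i(G_i-\mu y_i)_j-\gamma_tx_{0,j}\Big|>\lambda A_t.$$
Let $\rho_i=f'(y_i)-g^*-\mu(y_i-x^*)$, so that $\|\rho_i\|\le2b_i$. Since $x_j^*=0$, condition (a) implies
$$\delta A_n<U_j:=\max_{t\le N}\Big|\sum_{i<t}a_i\Delta_{i,j}\Big|+\sum_{i<N}a_i|\rho_{i,j}|+\gamma_N|(x_0-x^*)_j|.$$
Doob's inequality in each coordinate, the triangle inequality and Lemma 2 give
$$\|U\|_{L^2}\le C\sigma N^{3/2}+CA_NB_N+\gamma_NR\le CN^2(\sigma+B_N).$$
The expected count is therefore at most $C(\sigma^2+B_N^2)/\delta^2$.

Secondly, $\delta\,\mathbb E\sum_{j\in I_\delta}|x_{n,j}|\le\mathbb EH(x_n)\le\epsilon_n$. The expected count for (b) is thus at most $C\beta_N\epsilon_N/(N\delta^2)$, which is bounded by Eq.(5).

Thirdly, consider (c) with $2^l\le N-s<2^{l+1}$, and let $W_l=\{t:n\le t<N,\ N-t<2^{l+1}\}$. Then
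$$\delta2^{l-1}\le U^{(l)}_j:=\max_{s\in W_l}\Big|\sum_{t=s}^{N-1}\frac{\beta_N}{\beta_t}\Delta_{t,j}\Big|+4\sum_{t\in W_l}|(f'(y_t)-g^*)_j|.$$
Each sum inside the maximum is a difference of two forward partial sums over $W_l$. Doob's inequality and Lemma 2 therefore give
$$\mathbb E\|U^{(l)}\|^2\le C(2^l\sigma^2+4^lB_N^2).$$
The expected count at scale $l$ is at most $C(2^{-l}\sigma^2+B_N^2)/\delta^2$. Summing over $0\le l\le\log_2N$ proves (i).

To prove (ii), note that $v_{t+1}=\beta_t(y_t-x_{t+1})-G_t$ belongs to $\partial h(x_{t+1})$ and satisfies
$$\|v_{t+1}+g^*\|\le\beta_td_t+\|\Delta_t\|+b_t.$$
For $n\le t<N$ we have $\beta_t^2\le2\beta_N(\beta_t-L)$. Lemma 1 then gives $\sum_{t=n}^{N-1}\beta_t^2\mathbb Ed_t^2\le C\beta_N\epsilon_N$. The claim follows from Eq.(2), Eq.(5) and Lemma 2. □

## 4 Tightness of the Bounds for ORDA

**Theorem 2.** *Consider the $\ell_1$-norm with $L\ge\mu>0$ and $\delta\le\lambda/2$.*

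*(i) If $\sigma\ge2\delta$, there is a quadratic instance with bounded noise such that, for all $N\ge1$,*
$$\mathbb ES_\delta(x_N)\ge\frac12\Big\lfloor\frac{\sigma^2}{4\delta^2}\Big\rfloor.$$

*(ii) If $M\ge400\delta$, then for each $N\ge1024$ there is an instance with an exact subgradient oracle such that*
$$S_\delta(x_N)\ge\Big\lfloor\Big(\frac M{400\delta}\Big)^2\Big\rfloor\Big\lfloor\log_2\frac N{512}\Big\rfloor.$$

*Both instances have $x_0=x^*$, so they are admissible for every $R$.*

For (ii), we push a different coordinate away from zero on each dyadic time scale before $N$. The difficulty is to make these pushes subgradients of one convex function. We do so with auxiliary coordinates, which keep moving after a single push because of the momentum in ORDA.

*Proof of Theorem 2.* For (i), take $d=\lfloor\sigma^2/(4\delta^2)\rfloor$, $x_0=0$ and
$$f(x)=\frac\mu2\|x\|^2-(\lambda-\delta)\sum_jx_j.$$
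Let the noise coordinates be independent and uniform on $\{\pm2\delta\}$. Then $x^*=0$ and $I_\delta$ contains every coordinate. Since $\lambda-3\delta\ge-\lambda$, Steps 2 and 3 keep all iterates nonnegative. Whenever $\Delta_{N-1,j}=-2\delta$, Step 3 gives $x_{N,j}\ge\delta/\beta_{N-1}>0$. This proves (i).

For (ii), let $J=\lfloor\log_2(N/512)\rfloor$ and $T=2^J$. It suffices to obtain $J$ false positives with $M=400\delta$. Indeed, ORDA acts separately on the summands of a direct sum, and $k$ copies satisfy Eq.(1) with $M=400\delta\sqrt k$.

*The prescribed answers.* We use coordinates $p_0,\dots,p_{N-1}$ and $w_1,\dots,w_J$. Let $x_0$ equal 1 on the $p$-coordinates and 0 on the $w$-coordinates. Define
$$q(x)=\frac\mu2\|x-x_0\|^2-\lambda\sum_sp_s-(\lambda-\delta)\sum_iw_i.$$
For $N-T<t<N$, define $i(t)$ by $2^{i(t)-1}\le N-t<2^{i(t)}$. With $e$ denoting coordinate vectors, set
$$u_t=\begin{cases}-192\delta\, e_{p_t},&0\le t\le N-T,\\ -192\delta\, e_{p_t}+3\delta\, e_{p_{t-T}}-6\delta\, e_{w_{i(t)}},&N-T<t<N.\end{cases}$$
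We run ORDA with the answers $G_t=\nabla q(y_t)+u_t$, and afterwards construct a loss that produces them.

Let $\eta=1/\beta_N$. For $N-2T\le t\le N$,
$$\eta\le\frac1{\beta_t}\le\frac1{m_t}\le2\eta,\qquad\alpha_t\le\frac4N,\qquad\frac\mu{\beta_t}\le\frac4N.\tag{6}$$

*The $w$-coordinates.* These coordinates of $z_t$ are zero. Indeed, no push occurs up to time $N-T$, and afterwards the total weighted push is at most $6\delta T\cdot t/2\le\delta A_t$. Hence $Y_i(t)=(1-\alpha_t)x_{t,w_i}$ is the $w_i$-coordinate of $y_t$. It is zero until that coordinate is first pushed, and
$$Y_i(t+1)=(1-\alpha_{t+1})\Big[\Big(1-\frac\mu{\beta_t}\Big)Y_i(t)+\frac{6\delta\mathbf 1\{i(t)=i\}-\delta}{\beta_t}\Big]_+.$$
By Eq.(6), each increase is at most $10\delta\eta$, so $Y_i\le10\delta\eta T$. Each decrease is at most $2\delta\eta+(8/N)10\delta\eta T$. Thus
$$|Y_i(t+1)-Y_i(t)|\le10\delta\eta.\tag{7}$$
Coordinate $w_i$ is pushed for $2^{i-1}$ steps, after which fewer than $2^{i-1}$ steps remain. The product of the damping factors over this period is at least $1-8T/N\ge1/2$. Dropping the positive part in the recursion gives
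$$Y_i(N)\ge2^{i-1}\big(\tfrac52\delta\eta-2\delta\eta\big)>0.$$
All $J$ of these coordinates are therefore nonzero in $x_N$.

*The $p$-coordinates.* Put $P_s(t)=y_{t,p_s}-1$ and $Z_s(t)=z_{t,p_s}-1$. Both vanish for $t\le s$. As long as the coordinate stays positive in Steps 2 and 3,
$$Z_s(t)=-\frac1{m_t}\sum_{i<t}a_iu_{i,p_s},$$
$$P_s(t+1)=(1-\alpha_{t+1})\Big[\Big(1-\frac\mu{\beta_t}\Big)P_s(t)-\frac{u_{t,p_s}}{\beta_t}\Big]+\alpha_{t+1}Z_s(t+1).\tag{8}$$
For $s\le N-2T$, all terms are nonnegative, and $P_s(t)>0$ for $t>s$.

Now let $s>N-2T$. For $t>s$ we have $\theta_ta_s\in[1/2,1]$, so
$$48\delta\eta\le\alpha_t\cdot192\delta a_s/m_t\le384\delta\eta.$$
While $P_s$ is nonnegative, Eq.(8) therefore gives
$$P_s(t+1)-P_s(t)\le768\delta\eta.\tag{9}$$
In particular $P_s\le1536\delta\eta T$, and damping removes at most $(8/N)1536\delta\eta T\le24\delta\eta$ per step. It follows that
$$P_s(t+1)-P_s(t)\ge24\delta\eta\qquad\text{for }s\le t<\min\{s+T,N\}.\tag{10}$$
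The only possible downward push occurs at $t=s+T$. At that time the bracket in Eq.(8) is at least $12\delta\eta T-6\delta\eta>0$. Also $Z_s$ stays positive, since $192a_s>3a_{s+T}$. Thus Eq.(8)–(10) remain valid, and $P_s(t)>0$ whenever $t>s$.

*The loss.* We claim that for $0\le s,t<N$,
$$\langle u_t,y_s-y_t\rangle\le0,\quad\text{with strict inequality if }s>t.\tag{11}$$
For $t\le N-T$, the left side equals $-192\delta P_t(s)$, and the claim holds.

For $t>N-T$ and $s<t$, put $s'=\max\{s,t-T\}$. The three coordinates on which $u_t$ is supported agree in $y_s$ and $y_{s'}$. By Eq.(7) and Eq.(10),
$$\langle u_t,y_s-y_t\rangle\le(-3\cdot24+6\cdot10)\delta^2\eta(t-s')\le0.$$

For $t>N-T$ and $s>t$, Eq.(7), Eq.(9) and Eq.(10) give
$$\langle u_t,y_s-y_t\rangle\le(-192\cdot24+3\cdot768+6\cdot10)\delta^2\eta(s-t)<0.$$
This proves Eq.(11). Now define
$$F(x)=\max\Big\{0,\ \max_{t<N}\langle u_t,x-y_t\rangle\Big\},\qquad f=q+F.$$
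By Eq.(11), the points $y_0,\dots,y_{N-1}$ are distinct, $F(y_t)=0$, and $u_t\in\partial F(y_t)$. Hence a fixed subgradient selection for $f$ produces the prescribed answers.

The function $F$ is $200\delta$-Lipschitz, so Eq.(1) holds with $M=400\delta$. The point $x_0=y_0$ minimizes both $F$ and $q+h$. Thus $x^*=x_0$, and for $g^*=\nabla q(x_0)$ the set $I_\delta$ consists of the $w$-coordinates. □

Combining Theorems 1 and 2 gives the order of the worst case.

**Corollary 1.** *Fix $L\ge\mu>0$, $R$, and $0<\delta\le\min\{\lambda/2,\sigma/2,M/400\}$. For all sufficiently large $N$, the supremum of $\mathbb ES_\delta(x_N)$ over $\ell_1$-regularized instances of all dimensions is within universal constant factors of $(\sigma^2+M^2\ln N)/\delta^2$.*

## 5 A Sparser Output Step for ORDA

Both examples in Theorem 2 exploit the use of the latest subgradient in Step 3. We leave the iteration unchanged and compute the output from the dual average $\bar g_N=A_N^{-1}\sum_{t<N}a_tG_t$, which ORDA already stores. Let
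$$K_N^2=M^2+L\epsilon_N+\frac{\sigma^2}N,\qquad\eta_N=\frac{\epsilon_N}{K_N^2},$$
where we exclude the trivial case $\epsilon_N=0$. Define
$$\tilde x_N=\arg\min_x\Big\{\langle\bar g_N,x\rangle+h(x)+\frac1{2\eta_N}\|x-x_N\|^2\Big\}.\tag{12}$$

**Theorem 3.** *For the $\ell_1$-norm or the nuclear norm, any $\mu\ge0$, and every $N\ge1$ and $0<\delta\le\lambda$,*
$$\mathbb E\phi(\tilde x_N)-\phi(x^*)\le C\epsilon_N,\qquad\mathbb ES_\delta(\tilde x_N)\le\frac{CK_N^2}{\delta^2}.$$

The step in Eq.(12) uses neither $\delta$ nor the sparsity of $x^*$.

*Proof of Theorem 3.* Orthogonality of the noise terms and Lemma 2 give
$$\|\bar g_N-g^*\|_{L^2}\le C\sigma/\sqrt N+CB_N\le CK_N.$$
Write $u=x_N-\tilde x_N=\eta_N(\bar g_N+v)$ with $v\in\partial h(\tilde x_N)$. Since $v+g^*\in\partial H(\tilde x_N)$,
$$H(\tilde x_N)\le H(x_N)-\langle v+g^*,u\rangle\le H(x_N)-\frac{\eta_N}2\|v+g^*\|^2+\frac{\eta_N}2\|\bar g_N-g^*\|^2.$$
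Taking expectations and using $H\ge0$ and Lemma 1, we obtain
$$\mathbb EH(\tilde x_N)\le C\epsilon_N,\qquad\mathbb E\|v+g^*\|^2\le CK_N^2.$$
The second bound and Eq.(2) prove the sparsity claim.

It also follows that $\|u\|_{L^2}\le C\eta_NK_N$. Since $L\eta_N\le1$ and $M\le K_N$, we have $\mathbb E\omega(\|u\|)\le C\epsilon_N$. Proposition 1 now gives $\mathbb ED(\tilde x_N)\le C\epsilon_N$, which completes the proof. □

## 6 Lower Bounds for Arbitrary Methods

The zero vector has no false positives, so a lower bound must require some accuracy. Any finite requirement is enough.

**Theorem 4.** *Consider the $\ell_1$-norm with $\mu>0$, $L\ge80\mu$, $\sigma>0$ and $\delta\le\lambda/2$. Let $N\ge1$ and suppose that*
$$k:=\Big\lfloor\frac{10^{-6}}{\delta^2}\Big(M^2+\frac{L\sigma^2}{\mu N}\Big)\Big\rfloor\ge1.$$
*For every $\epsilon>0$, there is a finite family of instances with additive Gaussian noise and a common starting point satisfying $\|x_0-x^*\|\le\sigma/(\mu\sqrt N)$, for which the following holds. If an estimator $\hat x$ based on $N$ samples has $\mathbb E\phi(\hat x)-\phi(x^*)\le\epsilon$ on every instance, then on some instance*
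$$\mathbb ES_\delta(\hat x)\ge k/2\qquad\text{and}\qquad\Pr(S_\delta(\hat x)\ge1)\ge1/2.$$
*The estimator may be randomized, know the family, and observe each sampled loss in full.*

The construction hides one zero among many small nonzero coordinates in each of $k$ blocks. Its position is determined by a weak signal in separate, noisy coordinates.

We use two standard facts. First, for each $q$ there are $Q\ge e^{q/8}$ vectors $c_i\in\{\pm q^{-1/2}\}^q$ with $\langle c_i,c_j\rangle\le1/2$ for $i\ne j$ (the Varshamov–Gilbert bound). Second, for probability measures $\mathbb P,\mathbb P_0$ and an event $E$, the data-processing inequality gives Fano's bound
$$\mathbb P(E)\ln\frac1{\mathbb P_0(E)}\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\ln2.\tag{13}$$

*Proof of Theorem 4.* Define $r,b,\Lambda$ by
$$\mu r=\min\Big\{2\delta,\frac\sigma{16\sqrt{kN}}\Big\},\qquad b=\frac{\mu r^2}{32\delta},\qquad\Lambda=\frac{160\delta^2}{\mu r^2}.$$
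Then $\mu b\le\delta$ and $b\le r/16$. Choose $q\ge100$ so large that $2\epsilon/(\mu b^2(\sqrt Q-1))\le k/4$.

*One block.* Write $x=(w,p)\in\mathbb R^Q\times\mathbb R^q$, and set
$$o=\big(b\mathbf 1,\ rq^{-1/2}\mathbf 1\big),\qquad v_i=\big(2\delta e_i,\ \tfrac{\mu r}2c_i\big),\qquad F_0(x)=\max_i\langle v_i,x-o\rangle.$$
Since $\|v_i\|^2\le5\delta^2$, the Moreau envelope
$$F(x)=\min_y\Big\{F_0(y)+\frac\Lambda2\|x-y\|^2\Big\}$$
is convex and $\sqrt5\delta$-Lipschitz, with $\Lambda$-Lipschitz gradient. For $j\in\{1,\dots,Q\}$, define
$$f_j(x)=F(x)+\frac\mu2\|x-o\|^2-\lambda\langle\mathbf 1,x\rangle-\mu r\langle c_j,p\rangle,\qquad x^{(j)}=o+\big(-be_j,\tfrac r2c_j\big).$$
At $x^{(j)}$, piece $j$ of $F_0$ has value $3\mu r^2/16$, and every other piece has value at most $\mu r^2/8$. Moreover,
$$\langle v_j-v_i,v_j\rangle/\Lambda\le10\delta^2/\Lambda=\mu r^2/16.$$
Piece $j$ is therefore still maximal at $x^{(j)}-v_j/\Lambda$. This implies $\nabla F(x^{(j)})=v_j$, and hence
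$$\nabla f_j(x^{(j)})=-\lambda\mathbf 1+\big((2\delta-\mu b)e_j,\ 0\big).$$
The $w_j$-coordinate of $x^{(j)}$ is zero, and all other coordinates are positive. Since $\delta\le2\delta-\mu b\le\lambda$, the point $x^{(j)}$ minimizes $f_j+h$, and $I_\delta=\{w_j\}$.

*The family.* Take the direct sum of $k$ blocks with indices $j_1,\dots,j_k$. If $M^2\ge L\sigma^2/(\mu N)$, then $2\sqrt{5k}\,\delta\le M$. Otherwise,
$$\Lambda=\max\{40\mu,\ 40960\,\mu Nk\delta^2/\sigma^2\}\le L/2\le L-\mu.$$
Eq.(1) holds in both cases. The point $x_0=(o,\dots,o)$ satisfies $\|x_0-x^*\|^2\le kr^2\le\sigma^2/(\mu^2N)$.

A sampled loss replaces the coefficient $\mu rc_{j_l}$ in each block $l$ by an independent Gaussian vector with that mean and covariance $\frac{\sigma^2}{4kq}I$. The gradient variance is $\sigma^2/4$. Observing these vectors is equivalent to observing the whole sampled loss.

*The error count.* Draw the indices independently and uniformly, and let $\mathbb P$ be the joint law of the indices, the data and the output. Let $\mathcal Z_l$ be the set of zero $w$-coordinates of $\hat x$ in block $l$. By strong convexity,
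$$\phi(\hat x)-\phi(x^*)\ge\frac{\mu b^2}2\sum_l(|\mathcal Z_l|-1)_+.$$
The accuracy requirement and the choice of $q$ imply
$$\sum_l\mathbb P\big(|\mathcal Z_l|>\sqrt Q\big)\le k/4.\tag{14}$$
Fix $l$, and obtain $\mathbb P_0$ from $\mathbb P$ by giving the samples in block $l$ mean zero. Under $\mathbb P_0$, the output is independent of $j_l$. The event $E_l=\{j_l\in\mathcal Z_l,\ |\mathcal Z_l|\le\sqrt Q\}$ thus has $\mathbb P_0(E_l)\le Q^{-1/2}\le e^{-q/16}$. Also,
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)=\frac{2Nkq(\mu r)^2}{\sigma^2}\le\frac q{128}.$$
By Eq.(13), $\mathbb P(E_l)\le1/8+16(\ln2)/q\le1/4$. Together with Eq.(14), this yields
$$\mathbb ES_\delta(\hat x)=\sum_l\mathbb P(j_l\notin\mathcal Z_l)\ge k/2.$$
Some fixed choice of indices attains this bound. Since $S_\delta\le k$, the probability claim follows for the same instance. □

**Corollary 2.** *Consider the $\ell_1$-norm with $\sigma,R>0$, and suppose that $\mu=0$ or $L\ge80\mu>0$. Let $N\ge N_0(\mu,L,\sigma,R)$ and $\delta\le\min\{\lambda/2,K_N/C\}$. Every $N$-sample method whose expected error is bounded over instances of all dimensions has worst-case expected count at least $K_N^2/(C\delta^2)$. The output in Eq.(12) attains this order.*

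*Proof.* For $\mu>0$, take $N\ge\max\{L/\mu,\ \mu LR^2/\sigma^2,\ \sigma^2/(\mu R)^2\}$. The instances of Theorem 4 are then admissible, and $K_N^2\le C(M^2+L\sigma^2/(\mu N))$.

For $\mu=0$, take $N\ge\max\{(LR/\sigma)^2,\ (80\sigma/(LR))^2\}$ and apply Theorem 4 with strong convexity constant $\sigma/(R\sqrt N)$. Using $LMR/\sqrt N\le M^2+L^2R^2/N$, we obtain $K_N^2\le C(M^2+L\sigma R/\sqrt N)$, as required. □

For $M=0$, these results also determine how many samples are needed to exclude all false positives with probability $2/3$ while keeping a finite error bound. As $\delta\to0$, under the parameter assumptions of Corollary 2, this number is $\Theta(L\sigma^2/(\mu\delta^2))$ for strongly convex loss and $\Theta((L\sigma R)^2/\delta^4)$ for convex loss.

## 7 Related Works

ORDA [2] builds on the regularized dual averaging method of Xiao [11]. The algorithm and the argument of Lemma 1 are from [2].

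Lee and Wright [5] proved manifold identification for dual averaging with smooth loss and a nondegenerate solution. Duchi and Ruan [3] proved constraint identification for a variant of dual averaging. The failure of identification for stochastic gradient steps appears in [3, 8], and Theorem 2(i) is a quantitative form of that phenomenon for ORDA. Margin-based upper bounds on identification times for smooth problems are developed in [7, 10]. Our results count the remaining errors, allow non-smooth loss, and include a lower bound for arbitrary estimators.

The idea of ending a stochastic method with a composite gradient step based on an averaged gradient is due to Zhang et al. [12]. Theorem 3 applies it to the stored dual average, with a step size adapted to $M$, and bounds the number of false positives. Lei et al. [6] obtain optimal rates for non-smooth loss by selecting an individual iterate, also with sparsity as the motivation. Hard thresholding methods such as [1] control a different quantity, the total support size, for smooth functions with exact gradients.

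For the last iterate of stochastic gradient descent, a logarithmic factor in the objective error was bounded above by Shamir and Zhang [9] and shown necessary by Harvey et al. [4]. From [4] we borrow the devices of starting at the minimizer and activating a new coordinate at each step. The delayed opposite pushes in Theorem 2 are designed for the momentum of ORDA, whose objective error has no logarithmic factor.

## 8 Conclusions

The proximal mapping in ORDA gives a dimension-free sparsity guarantee. In the worst case, however, its output has a noise term that never vanishes and a non-smooth term that grows like $\ln N$. One step along the dual average gives the minimax count in the regime of Corollary 2.

Our analysis is Euclidean and unconstrained. The lower bounds concern the $\ell_1$-norm, and tightness for unmodified ORDA is proved only for $\mu>0$. The instances of Theorem 4 depend on $N$ and have many small nonzero coordinates, so they do not rule out eventual identification on a fixed problem.

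## References

[1] K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. *ICML*, 2022.

[2] X. Chen, Q. Lin and J. Peña. Optimal regularized dual averaging methods for stochastic optimization. *NIPS*, 2012, with supplementary material.

[3] J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49, 2021.

[4] N. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

[5] S. Lee and S. Wright. Manifold identification in dual averaging for regularized stochastic online learning. *JMLR*, 13, 2012.

[6] Y. Lei, P. Yang, K. Tang and D.-X. Zhou. Optimal stochastic and online learning with individual iterates. *NeurIPS*, 2019.

[7] J. Nutini, M. Schmidt and W. Hare. "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? *Optimization Letters*, 13, 2019.

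[8] C. Poon, J. Liang and C.-B. Schönlieb. Local convergence properties of SAGA/Prox-SVRG and acceleration. *ICML*, 2018.

[9] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

[10] Y. Sun, H. Jeong, J. Nutini and M. Schmidt. Are we there yet? Manifold identification of gradient-related proximal methods. *AISTATS*, 2019.

[11] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 11, 2010.

[12] W. Zhang, L. Zhang, Y. Hu, R. Jin, D. Cai and X. He. Sparse learning for stochastic composite optimization. *AAAI*, 2014.
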